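# The Least Dimension of a Quasiconcave Reformulation that Preserves the Local Minima of a Linear Two-Level Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuy, Migdalas and Värbrand reduced a linear two-level program with a bounded constraint set to quasiconcave minimization in dimension $r+1$, where $r$ is the rank of the matrix through which the leader acts on the follower. We determine how far this dimension can be lowered, in the worst case, by a reformulation that serves every linear objective of the leader and preserves the homotopy groups of the sublevel sets up to degree $j$. For $r\ge1$ and $j\ge0$ the answer is $\min\{r+1,\,2j+4\}$. The upper bound is attained in polynomial time. The lower bound holds for all semialgebraic reformulations with convex subproblems, whatever their size. In particular, dimension four always suffices to preserve the local minima, counted as connected sets. In dimension three an exponential number of nonglobal local minima can be unavoidable, for an objective under which the program itself has only one local minimizer.

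**Key words.** Linear two-level program, quasiconcave minimization, dimension reduction, local minima, neighborly cubical polytope, van Kampen–Flores theorem.

## 1. Introduction

In a linear two-level program a leader chooses part of the variables, and a follower chooses the rest by solving a linear program. The problem is strongly NP-hard [6]. One way of attacking it is to confine the nonconvexity to a space of small dimension.

Tuy, Migdalas and Värbrand [16, 17] showed how to do this when the leader acts on the follower through a matrix of small rank $r$. In [17] they obtained an equivalent quasiconcave minimization problem in dimension $r+1$ and solved it by branch and bound in that space.

Recent work has examined such parameters from the viewpoint of complexity. Sugishita and Carvalho [15], and independently Ketkov and Prokopyev [9], proved NP-hardness with a single leader variable. Buchheim and Duer [1] classified the parameters that describe the follower. In [15] the follower extracts many discrete decisions from the digits of one number. This device resembles the space-filling curves of global optimization [14], and it brings the dimension down to two if only the optimal value matters. However, it separates neighboring solutions and thereby creates local minima.

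That a reformulation can create local minima is well known; see Dempe and Dutta [4] for the Karush–Kuhn–Tucker reformulation and Levin, Kileel and Boumal [10] for smooth parametrizations. We shall see that the reformulation of [17] creates none. This raises the question of how far its dimension can be lowered without losing that property. We know of no earlier bound, upper or lower.

Two results from other fields are close in spirit. Keldysh [8] mapped the three-dimensional cube onto cubes of higher dimension with connected fibres, and Chernavskii [3] extended this to higher connectivity. Those maps are obtained by limit processes and are not piecewise linear. Joswig and Ziegler [7] projected a deformed cube of any dimension to $R^{2k+2}$ while preserving its $k$-skeleton. Our construction uses their idea, in a dual form and with explicit constants. Our lower bound adapts a way of applying the van Kampen–Flores theorem that comes from Helly-type theory [5, 11].

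The problem under study is

$$
[\mathbf{P}_c]\qquad \min\ c^Tu\quad\text{s.t.}\quad u=(x,y)\in D,\ \ y\text{ solves }\mathbf{R}(x),
$$

$$
[\mathbf{R}(x)]\qquad \min_{y\ge0}\ d_2^Ty\quad\text{s.t.}\quad A_2x+B_2y\le g_2,
$$

where $x\in R^p$, $y\in R^q$, $g_2\in R^{m_2}$ and

$$
D=\{(x,y)\ge0:\ A_1x+B_1y\le g_1,\ A_2x+B_2y\le g_2\}.
$$

We write $(\mathbf P)$ for the program with $c$ unspecified and $S$ for its feasible set. The *rank* of $(\mathbf P)$ is $r=\operatorname{rank}A_2$. Throughout, $D$ is bounded, $S\neq\emptyset$ and $d_2\ne0$. Statements about running time refer to rational data.

In the present paper we consider reformulations that serve all objectives $c$. We call one *$j$-faithful* if it preserves the homotopy groups of all sublevel sets up to degree $j$ (Sections 2 and 3). A $0$-faithful reformulation preserves the local minima, counted as connected sets.

In Sections 4 and 5 we transform any program, in polynomial time, into one of rank at most $2j+3$, and obtain a $j$-faithful reformulation of dimension at most $2j+4$. In Section 6 we prove the matching lower bound, so that the worst-case dimension is exactly

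$$
\min\{r+1,\ 2j+4\}.
$$

Thus $r+1$ is optimal if the whole topology is to be kept, while four dimensions suffice for the local minima. Section 7 shows that going from four dimensions to three can create exponentially many nonglobal local minima.

## 2. Equivalent Quasiconcave Minimization Problems

We first recall the construction of [17]. Let

$$
\varphi(x)=\max\{t^T(A_2x-g_2):\ t\text{ is a vertex of }\{t\ge0:\ -B_2^Tt\le d_2\}\}.
$$

By duality, $\varphi(x)$ is the optimal value of $\mathbf R(x)$ whenever that problem is feasible. The polyhedron $C=\{u:\varphi(x)\le d_2^Ty\}$ therefore contains $D$, and $S=D\setminus\operatorname{int}C$.

Choose $u^0\in\operatorname{int}C$. Since $C$ is invariant under translation by the subspace $\{A_2x=0,\ d_2^Ty=0\}$, the polar $\Omega=(C-u^0)^*$ is a polytope of dimension at most $r+1$. Up to an additive constant, the problem of [17] is to minimize over $\Omega$ the function

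$$
f_c(v)=\min\{c^Tu:\ u\in D,\ \langle v,u-u^0\rangle\ge1\}. \tag{1}
$$

In [17] the point $u^0$ is chosen using $c$. A change of $u^0$ only transforms $\Omega$ projectively and leaves the corresponding feasible sets in (1) unchanged, so we may keep $u^0$ fixed.

For the lower bounds we need a notion that allows auxiliary variables and nonlinear constraints.

DEFINITION 1. A *reformulation* of $(\mathbf P)$ of dimension $d$ consists of a $d$-dimensional compact convex semialgebraic set $\Omega$, which we place in $R^d$, and a compact semialgebraic set $\Gamma\subset S\times\Omega$ whose sections

$$
S(v)=\{u:(u,v)\in\Gamma\},\qquad \Omega(u)=\{v:(u,v)\in\Gamma\}
$$

satisfy the following conditions.

- (R1) For every $v\in\Omega$, the set $S(v)$ is convex, possibly empty.
- (R2) For every $u\in S$, the set $\Omega(u)$ is nonempty and $\Omega\setminus\Omega(u)$ is convex.

With $\min\emptyset=+\infty$, the associated problem is

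$$
[\mathbf{QCM}_c]\qquad \min_{v\in\Omega}f_c(v),\qquad f_c(v)=\min\{c^Tu:\ u\in S(v)\}.
$$

For $F\subset S$ let $\Omega(F)=\bigcup_{u\in F}\Omega(u)$, and let $S_{c,\alpha}=\{u\in S:c^Tu\le\alpha\}$.

PROPOSITION 1. *The function $f_c$ is quasiconcave and lower semicontinuous, and $(\mathbf{QCM}_c)$ has the same optimal value as $(\mathbf P_c)$.*

*Proof.* We have

$$
\{v:f_c(v)\le\alpha\}=\Omega(S_{c,\alpha}). \tag{2}
$$

This set is compact. By (R2), its complement is an intersection of convex sets, and it is empty exactly when $S_{c,\alpha}$ is. □

REMARK. Let $E$ and $\Omega$ be polytopes, let $\pi$ and $w$ be affine maps on $E$, and put

$$
S(v)=\{\pi(e):\ e\in E,\ \langle v,w(e)\rangle\ge1\}.
$$

If these sets have union $S$, they define a reformulation. So Definition 1 covers (1), and also every scheme that first introduces auxiliary variables and then dualizes a polyhedral reverse convex constraint. It is essential that $\Gamma$ does not depend on $c$, since for a single objective a one-point set $\Omega$ would reproduce the optimal value.

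## 3. Basic Properties of Reformulations

Let $j\ge0$. A space is *$j$-connected* if it is nonempty and every continuous map into it from a sphere of dimension at most $j$ extends over the ball. A map is a *$j$-equivalence* if it induces a bijection of path components and isomorphisms of the homotopy groups $\pi_1,\dots,\pi_j$ at all base points.

Compact semialgebraic sets can be triangulated, compatibly with finitely many semialgebraic subsets [2, Section 9.2]. They are thus locally contractible and have finitely many components. Smale's mapping theorem [13], applied to each component, gives the following.

LEMMA 1. *A continuous semialgebraic surjection between compact semialgebraic sets whose fibres are $j$-connected is a $j$-equivalence. In particular, if the fibres are convex, it is a $j$-equivalence for every $j$.*

Put $\Gamma_{c,\alpha}=\{(u,v)\in\Gamma:c^Tu\le\alpha\}$ and consider the two projections

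$$
S_{c,\alpha}\ \longleftarrow\ \Gamma_{c,\alpha}\ \longrightarrow\ \{v:f_c(v)\le\alpha\}. \tag{3}
$$

By (R1) the right one has convex fibres, so it is a $j$-equivalence for every $j$.

DEFINITION 2. A reformulation is *$j$-faithful* if the left projection in (3) is a $j$-equivalence for all $c$ and $\alpha$.

By a *local minimum* of $(\mathbf P_c)$ or $(\mathbf{QCM}_c)$ we mean a connected component of a sublevel set, at a finite level, on which the objective is constant. Each of its points is a local minimizer in the usual sense. Every component of such a sublevel set contains a local minimum, since the objective attains its least value there.

Since $S$ is a union of faces of $D$, the local minima of $(\mathbf P_c)$ are exactly its usual local minimizers when $c$ is not orthogonal to any edge of $D$. For the reformulations it is necessary to count sets instead of points. The function (1) is lower semicontinuous and takes finitely many values, so every point at which it is finite is a weak local minimizer.

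PROPOSITION 2. *For a $0$-faithful reformulation and every $c$, there is a value-preserving bijection between the local minima of $(\mathbf P_c)$ and those of $(\mathbf{QCM}_c)$.*

*Proof.* At each level, (3) gives a bijection between the components of the two sublevel sets. These bijections respect inclusions between different levels. A component at level $\alpha$ is a local minimum of value $\alpha$ if and only if it contains no component of a lower level. □

THEOREM 1. *The reformulation (1) is $j$-faithful for every $j$.*

*Proof.* Let $u\in S$. Since $u\in\partial C$, we have $\max_{v\in\Omega}\langle v,u-u^0\rangle=1$. Hence $\Omega(u)$ is a nonempty face of $\Omega$. These faces are the fibres of the left projection in (3), and Lemma 1 applies. □

PROPOSITION 3. *Let $(\mathbf P')$ be a two-level program of rank $r'$ with feasible set $S'$. Suppose that an affine map $\pi$ sends $S'$ onto $S$ and that all fibres of $\pi:S'\to S$ are $j$-connected. Then $(\mathbf P)$ has a $j$-faithful reformulation of dimension at most $r'+1$, whose objective is the function (1) for $(\mathbf P')$ with cost $c^T\pi(\cdot)$.*

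*Proof.* Let $\Gamma'\subset S'\times\Omega$ be the reformulation (1) of $(\mathbf P')$, and put $\Gamma=\{(\pi(u'),v):(u',v)\in\Gamma'\}$. Images of convex sets and intersections of convex sets are convex, so (R1) and (R2) hold.

Define $S'_{c,\alpha}$ and $\Gamma'_{c,\alpha}$ by the condition $c^T\pi(u')\le\alpha$. The map $\Gamma'_{c,\alpha}\to S'_{c,\alpha}\to S_{c,\alpha}$ is a $j$-equivalence by Theorem 1 and Lemma 1. It also factors as $\Gamma'_{c,\alpha}\to\Gamma_{c,\alpha}\to S_{c,\alpha}$, where the first map is onto and has convex fibres. So the second map is a $j$-equivalence. □

The last property we need is that quasiconcavity pushes the topology to the boundary of $\Omega$. Write $Z(F)=\Omega(F)\cap\partial\Omega$.

LEMMA 2. *Let $F\subset S$ be compact and $\Omega(F)\ne\Omega$. Then there is a deformation retraction of $\Omega(F)$ onto $Z(F)$ which moves each $\Omega(u)$, $u\in F$, within itself.*

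*Proof.* Since $\Omega(F)$ is closed, some interior point $o$ of $\Omega$ lies outside it. Let $u\in F$ and $v\in\Omega(u)$. The set $\Omega\setminus\Omega(u)$ is convex and contains $o$. Hence all points of $\Omega$ beyond $v$ on the ray from $o$ belong to $\Omega(u)$. Move each point along its ray to $\partial\Omega$. □

## 4. Construction of a Program of Low Rank

Fix $j\ge0$ and put $k=j+1$, $\rho=2k+1=2j+3$ and $m=m_2+q$. Let

$$
s(u)=(g_2-A_2x-B_2y,\ y)\in R^m,\qquad
\Lambda=\{(t,t')\ge0:\ t'=d_2+B_2^Tt\}\subset R^m .
$$

Choose an integer $M\ge1$ that bounds the coordinates of $s(u)$ on $D$ and those of all vertices of $\Lambda$. Cramer's rule provides such an $M$ in polynomial time. By complementary slackness, a point $u\in D$ belongs to $S$ if and only if the set

$$
\Lambda(u)=\{\lambda\in\Lambda:\ \lambda_l\le M,\ \lambda_ls_l(u)=0\ \ (l=1,\dots,m)\}
$$

is nonempty.

We shall replace the follower by a new one that sees only $\rho$ variables. From them it computes $m$ numbers, whose signs decide which of $s_l$ and $\lambda_l$ must vanish. Every sign pattern with at most $k$ zeros will be attainable. Patterns without zeros recover the feasible set, patterns with one zero keep neighboring solutions connected, and patterns with more zeros preserve the higher homotopy groups.

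### 4.1. THE NEW FOLLOWER

Let $\nu=m+\rho+1$ and $\kappa=3\nu^{5k+1}$. For a sequence $z=(z_{-\rho},\dots,z_m)$ write $\nabla z_i=z_i-z_{i-1}$, and define the linear forms

$$
\xi_l=\kappa\,\nabla^\rho z_{l-1}=\kappa\sum_{a=0}^{\rho}(-1)^a\binom{\rho}{a}z_{l-1-a},\qquad l=1,\dots,m.
$$

We normalize $z$ by

$$
\nabla^{2k}z_{-1}=(2k)!. \tag{4}
$$

This equation expresses $z_{-\rho}$ as an affine function of $w=(z_{-\rho+1},\dots,z_0)\in R^\rho$. The leader chooses $w$ and the follower chooses $z_1,\dots,z_m$. With $\mu=2^\rho\kappa$, the follower's problem is

$$
[\mathbf R'(w)]\qquad\min\ \sum_{l=1}^m(2\mu)^{m-l}z_l\quad\text{s.t.}\quad z_l\ge\xi_l,\ \ z_l\ge-\xi_l\quad(l=1,\dots,m).
$$

PROPOSITION 4. *For every $w$, the unique optimal solution of $\mathbf R'(w)$ is given by the recursion $z_l=|\xi_l|$, $l=1,\dots,m$.*

*Proof.* The recursion gives a feasible point and the objective is nonnegative on the feasible set, so an optimal solution exists. Suppose that a feasible point has $z_l-|\xi_l|=\delta>0$. Decrease $z_l$ by $\delta$ and increase $z_{l+i}$ by $\delta\mu^i$ for $1\le i\le m-l$.

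The coefficients of each $\xi_{l+i}$ have absolute sum $\mu$. So $\xi_{l+i}$ changes by at most $\mu\cdot\delta\mu^{i-1}$, and the new point is feasible. The objective changes by

$$
(2\mu)^{m-l}\,\delta\,\Big(-1+\sum_{i=1}^{m-l}2^{-i}\Big)<0 .
$$

Hence an optimal solution satisfies the recursion. □

### 4.2. ATTAINABLE SIGN PATTERNS

PROPOSITION 5. *Let $\sigma\in\{-1,0,1\}^m$ have at most $k$ zero entries. There is a sequence $z$ satisfying (4) and $|z_i|\le2\nu^{2k}$ for all $i$, such that for $l=1,\dots,m$*

$$
\xi_l=\sigma_lz_l,\qquad z_l=0\ \text{ if }\sigma_l=0,\qquad z_l\ge\tfrac12\ \text{ if }\sigma_l\neq0 .
$$

In particular $z_l=|\xi_l|$, so this sequence is the follower's response to the corresponding $w$. The proof, given in Appendix A, perturbs a nonnegative polynomial of degree $2k$ with double roots at the zeros of $\sigma$.

### 4.3. THE NEW LEADER

The leader now controls $u$, $\lambda$ and $w$, and solves

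$$
\begin{aligned}
[\mathbf P'_c]\qquad\min\ \ &c^Tu\\
\text{s.t.}\ \ &u\in D,\quad\lambda\in\Lambda,\quad|z_i|\le2\nu^{2k}\quad(-\rho\le i\le m),\\
&\lambda_l\le M,\quad s_l(u)\le M(z_l+\xi_l),\quad\lambda_l\le M(z_l-\xi_l)\quad(1\le l\le m),\\
&(z_1,\dots,z_m)\text{ solves }\mathbf R'(w).
\end{aligned}
$$

After a translation of $w$, this has the form given in Section 1. Its constraint set is bounded and its rank is at most $\rho$. It has $O(m+\rho)$ more variables and constraints than $(\mathbf P)$. Apart from the factor $M$, the new coefficients have $O(mk\log\nu)$ bits.

For $j=0$ the follower sees only $z_{-2},z_{-1},z_0$, and

$$
z_{-3}=2+2z_{-2}-z_{-1},\qquad \xi_l=3(m+4)^6\,(z_{l-1}-3z_{l-2}+3z_{l-3}-z_{l-4}).
$$

## 5. The Upper Bound

THEOREM 2. *For every $j\ge0$, the program $(\mathbf P')$ has rank at most $2j+3$ and can be constructed in time polynomial in $j$ and the size of $(\mathbf P)$. The projection $(u,\lambda,z)\mapsto u$ maps its feasible set onto $S$ with $j$-connected fibres.*

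*Consequently $(\mathbf P)$ has a $j$-faithful reformulation of dimension at most $2j+4$, in which $f_c(v)$ is the value of one linear program of polynomial size.*

*Proof.* For $u\in D$, let $\Phi$ be the set of $(\lambda,z)$ such that $(u,\lambda,z)$ is feasible for $(\mathbf P')$. By Proposition 4, every point of $\Phi$ satisfies $z_l=|\xi_l|$. The leader's constraints then give

$$
s_l(u)>0\ \Rightarrow\ \xi_l>0,\qquad\lambda_l>0\ \Rightarrow\ \xi_l<0 . \tag{5}
$$

Thus $\lambda\in\Lambda(u)$, and $\Phi$ is empty unless $u\in S$. It remains to show that $\Phi$ is $j$-connected for $u\in S$.

Introduce the set

$$
\widetilde\Phi=\{(\lambda,z,\tau):\ (\lambda,z)\in\Phi,\ \tau\in[-1,1]^m,\ z_l=\tau_l\xi_l\ \ (1\le l\le m)\},
$$

and let $T$ be its projection onto $\tau$. The fibre of $\widetilde\Phi$ over a point $(\lambda,z)\in\Phi$ is the face of the cube on which $\tau_l=\operatorname{sign}\xi_l$ whenever $\xi_l\ne0$. In particular, $T$ is a union of faces of the cube.

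The fibre over a point $\tau\in T$ is also convex. Indeed, the linear conditions $z_l\ge\pm\xi_l$ and $z_l=\tau_l\xi_l$ already imply $z_l=|\xi_l|$, and all the other constraints are linear. By Lemma 1, $\Phi$ is $j$-connected if and only if $T$ is.

For $\lambda\in\Lambda(u)$ consider the face

$$
Q(\lambda)=\{\tau\in[-1,1]^m:\ \tau_l=1\text{ if }s_l(u)>0,\ \ \tau_l=-1\text{ if }\lambda_l>0\},
$$

and let $T^*$ be the union of these faces. Each of them contains the vertex with $\tau_l=1$ where $s_l(u)>0$ and $\tau_l=-1$ elsewhere. So $T^*$ is star-shaped, hence contractible. By (5), $T\subset T^*$.

Now take a face of some $Q(\lambda)$ of dimension at most $k$. Its center is a vector $\sigma\in\{-1,0,1\}^m$ with at most $k$ zeros. Let $z$ be the sequence given by Proposition 5.

- If $s_l(u)>0$, then $\sigma_l=1$ and $z_l+\xi_l=2z_l\ge1$.
- If $\lambda_l>0$, then $\sigma_l=-1$ and $z_l-\xi_l=2z_l\ge1$.
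- In all cases $z_l\pm\xi_l\ge0$.

Hence $(\lambda,z)\in\Phi$. The fibre of $\widetilde\Phi$ over this point is the chosen face, which therefore lies in $T$.

Thus $T$ has the same $(j+1)$-skeleton as the contractible complex $T^*$, and so it is $j$-connected. The last assertion follows from Proposition 3. □

COROLLARY 1. *Every linear two-level program with bounded $D$ can be transformed in polynomial time into one of rank at most three, and into a quasiconcave minimization problem of dimension at most four, so that for every $c$ the local minima of the three problems correspond bijectively, with equal values.*

*Proof.* Take $j=0$. For $(\mathbf{QCM}_c)$ use Proposition 2. For $(\mathbf P'_c)$, apply Lemma 1 to the sublevel sets and argue as in that proposition. □

REMARKS. (i) The construction also works for $k=0$, with nonempty fibres. It then gives rank one and dimension two, without any control of the local minima. This case is in substance the device of [15].

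(ii) The coefficients of $(\mathbf P')$ have polynomial length but are numerically large. We do not claim that $(\mathbf P')$ is easier to solve than $(\mathbf P)$.

## 6. The Lower Bound

We use the following form of the van Kampen–Flores theorem.

LEMMA 3. *For every $h\ge1$ there is a simplicial complex $K\subset R^h$ of dimension $\lfloor h/2\rfloor$ such that every continuous map $K\to R^{h-1}$ identifies two points lying in disjoint faces.*

*Proof.* Write $h+1=2a+b$ with $b\in\{0,1\}$. Let $K$ be the join of $a$ three-point sets and $b$ single points. Its dimension is $a+b-1=\lfloor h/2\rfloor$. The join of the three-point sets has dimension $a-1$ and embeds linearly in $R^{2a-1}$ by general position. The cone over it embeds in $R^{2a}$.

The deleted join of three points is a circle, that of one point is $S^0$, and the deleted join of a join is the join of the deleted joins. So the deleted join of $K$ is an $h$-sphere with a free involution. By the Borsuk–Ulam criterion [12, Section 5.5], this forces two disjoint faces to have intersecting images under any continuous map to $R^{h-1}$. □

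For a positive integer $N$, let $(\mathbf G_{r,N})$ be the program with $x,y\in R^r$, leader's constraints $0\le x_i\le N$ and $y_i\le N^2$, and follower's problem

$$
\min_{y\ge0}\ \sum_{i=1}^ry_i\quad\text{s.t.}\quad y_i\ge(2s+1)x_i-s(s+1)\qquad(1\le i\le r,\ \ 0\le s<N).
$$

Its rank is $r$. The follower answers $y_i=\psi(x_i)$, where $\psi$ is the piecewise linear interpolant of $t^2$ at the integers. We identify $S$ with the cube $[0,N]^r$ through the coordinate $x$.

THEOREM 3. *Let $r\ge1$ and $j\ge0$. For all sufficiently large $N$, every $j$-faithful reformulation of $(\mathbf G_{r,N})$ has dimension at least $\min\{r+1,\ 2j+4\}$.*

*Proof.* Let $h=\min\{r,2j+3\}$ and take $K\subset R^h\subset R^r$ from Lemma 3. Then $\dim K\le j+1$. After scaling and translating $K$, and for all large $N$, we may assume the following, with distances in the maximum norm:

- $K\subset[0,N]^r$;
- disjoint faces of $K$ are at distance greater than 3;
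- the corner $\bar x=(N,\dots,N)$ is at distance greater than 3 from $K$.

Suppose that there is a $j$-faithful reformulation of dimension $d\le h$. A *cell* will mean a closed face, of any dimension, of the unit grid in $[0,N]^r$.

The function $\psi$ is not affine near any of $1,\dots,N-1$, so a convex subset of $S$ lies over a single cell. By (R1) this applies to every $S(v)$. Hence, for cells $G,G'$,

$$
\Omega(G)\cap\Omega(G')\ne\emptyset\quad\Longrightarrow\quad\|x-x'\|_\infty\le3\ \text{ for all }x\in G,\ x'\in G'. \tag{6}
$$

In particular, if $G$ meets $K$, the nonempty sets $\Omega(G)$ and $\Omega(\bar x)$ are disjoint. So $d\ge1$, and Lemma 2 applies to both sets.

Each cell $G=G_1\times\dots\times G_r$ is the set of optimal solutions for the objective $\sum_i(y_i-\gamma_ix_i)$, where $\gamma_i=2s+1$ if $G_i=[s,s+1]$ and $\gamma_i=2s$ if $G_i=\{s\}$. Thus $G$ is a contractible sublevel set. By (2) and faithfulness, $\Omega(G)$ is $j$-connected. By Lemma 2, $Z(G)$ is $j$-connected for every cell $G$ that meets $K$, and $Z(\bar x)\neq\emptyset$.

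Subdivide $K$ so that each simplex $\Delta$ lies in a cell, and let $G(\Delta)$ be the smallest such cell. We define a continuous map $g:K\to\partial\Omega$ with $g(\Delta)\subset Z(G(\Delta))$ by induction on the dimension of $\Delta$. A vertex is sent to any point of the corresponding set. If $g$ is defined on $\partial\Delta$, it maps $\partial\Delta$ into $Z(G(\Delta))$, because $G(\Delta')\subset G(\Delta)$ for every face $\Delta'$ of $\Delta$. Since $\dim\partial\Delta\le j$, the map extends over $\Delta$ within that set.

By (6), the map $g$ identifies no two points of disjoint faces of the original complex $K$, and its image misses $Z(\bar x)$. But $\partial\Omega$ with a point removed is homeomorphic to $R^{d-1}\subset R^{h-1}$. This contradicts Lemma 3. □

The proof uses only one consequence of faithfulness: when the optimal set of $(\mathbf P_c)$ is convex, that of $(\mathbf{QCM}_c)$ is $j$-connected.

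Theorems 1, 2 and 3 together give the main result.

THEOREM 4. *Let $r\ge1$ and $j\ge0$. The least $d$ such that every linear two-level program of rank $r$ with bounded $D$ has a $j$-faithful reformulation of dimension at most $d$ is*

$$
d=\min\{r+1,\ 2j+4\}.
$$

By Proposition 3, the rank $2j+3$ in Theorem 2 is also best possible, even for programs $(\mathbf P')$ of unrestricted size.

## 7. Illustrative Example

Theorem 3 shows that some loss is unavoidable below dimension four. The following example shows how large it can be.

Let $n\ge3$. In the program $(\mathbf E_n)$, the leader chooses $x,x'\in R^n_+$ and $\theta\in[0,1]$. The follower chooses $y_0\ge0$ and $y,y'\in R^n_+$ so as to maximize the sum of all these variables, subject to

$$
y_0\le\theta,\quad y_0\le1-\theta,\qquad y_i\le x_i,\quad y_i\le\theta-x_i,\qquad y_i'\le x_i',\quad y_i'\le1-\theta-x_i'
$$

for $i=1,\dots,n$. The leader requires $y=y'=0$.

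This forces $x_i\in\{0,\theta\}$ and $x_i'\in\{0,1-\theta\}$. So $S$ is the union of the paths

$$
\Pi_{ab}=\{x=\theta a,\ \ x'=(1-\theta)b,\ \ y_0=\min\{\theta,1-\theta\},\ \ y=y'=0:\ \ 0\le\theta\le1\},
$$

where $a,b\in\{0,1\}^n$. The path $\Pi_{ab}$ joins a point $u_a$, at $\theta=1$, to a point $\bar u_b$, at $\theta=0$. Thus $S$ is a complete bipartite graph with $2^n$ vertices on each side, and each of its edges is bent at the middle.

THEOREM 5. *For every reformulation of $(\mathbf E_n)$ of dimension at most three there is an objective $c$ such that $(\mathbf P_c)$ has exactly one local minimizer, while $(\mathbf{QCM}_c)$ has at least $2^{n-1}-3$ local minima that are not global.*

*Proof.* A convex subset of $S$ lies in one half of one path. Indeed, $\min\{\theta,1-\theta\}$ is affine on it, so we may assume by symmetry that $\theta\ge\frac12$ throughout. If two of its points had different $a$, their midpoint would have $0<x_i<\theta$ for some $i$. Likewise, all its points with $\theta<1$ have the same $b$.

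Applying this to the sets $S(v)$, we obtain two facts. First, for distinct paths,

$$
\Omega(\Pi)\cap\Omega(\Pi')=\Omega(\Pi\cap\Pi'), \tag{7}
$$

where $\Pi\cap\Pi'$ is a common endpoint or is empty. Second, the sets $\Omega(u_a)$ and $\Omega(\bar u_b)$ are pairwise disjoint, and each is disjoint from $\Omega(\Pi)$ for every path $\Pi$ that does not end at the point in question. In particular $\Omega(\Pi)\neq\Omega$ for all $\Pi$.

Call $\Pi_{ab}$ *intact* if every component of $\Omega(\Pi_{ab})$ meets both $\Omega(u_a)$ and $\Omega(\bar u_b)$. By Lemma 2, the same then holds with $Z$ in place of $\Omega$.

*We claim that the graph of intact paths has no nonempty subgraph of minimum degree at least four.* Suppose that $\mathcal G$ is such a subgraph. In the rest of this argument, $a$ and $b$ range over its vertices on the two sides.

Triangulate $\partial\Omega$ so that all the sets $Z(\Pi_{ab})$, $Z(u_a)$ and $Z(\bar u_b)$ are subcomplexes. Since $\dim\partial\Omega\le2$ and $\partial\Omega$ is a sphere, the graph $H$ of this triangulation is planar. Write $V(F)$ for the set of vertices in $Z(F)$. We form connected vertex sets in two steps.

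1. Let $W_a$ be the union of the $V(\Pi_{ab})$ with $ab\in\mathcal G$, with all the sets $V(\bar u_b)$ removed. By (7) the $W_a$ are pairwise disjoint, and $V(u_a)\subset W_a$. An *$a$-block* is a component of the induced graph $H[W_a]$ that meets $V(u_a)$.

2. Let $W'_b$ be the union of the $V(\Pi_{ab})$ with $ab\in\mathcal G$, with all blocks of Step 1 removed. Those blocks cover every $V(u_a)$, so by (7) the $W'_b$ are pairwise disjoint. Also $V(\bar u_b)\subset W'_b$. A *$b$-block* is a component of $H[W'_b]$ that meets $V(\bar u_b)$.

The blocks are pairwise disjoint, and every vertex of $\mathcal G$ has at least one. Let $ab\in\mathcal G$.

Take any $a$-block and a vertex of $V(u_a)$ in it. As $\Pi_{ab}$ is intact, there is an edge path in $Z(\Pi_{ab})$ from this vertex to $V(\bar u_b)$. Until it first reaches $V(\bar u_b)$, the path stays in $W_a$. Hence the $a$-block is adjacent to some $b$-block.

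Similarly, take any $b$-block and an edge path in $Z(\Pi_{ab})$ from one of its vertices in $V(\bar u_b)$ to $V(u_a)$. Until it first enters a block of Step 1, the path stays in $W'_b$. The block it enters is an $a$-block, because by (7) the set $V(\Pi_{ab})$ is disjoint from $W_{a'}$ for $a'\neq a$. Hence the $b$-block is adjacent to some $a$-block.

Contract each block to a point, delete all other vertices, and keep only the edges between blocks of different steps, removing repetitions. The result is a simple bipartite planar graph of minimum degree at least four. This contradicts Euler's formula and proves the claim.

Put $L=2^n$. By the claim, the graph of intact paths can be dismantled by repeatedly deleting a vertex of degree at most three. So it has at most $6L$ edges, and at least $L^2-6L$ paths are not intact. Charge each of these to an endpoint whose set is missed by some component of $\Omega(\Pi_{ab})$. One of the $2L$ endpoints is charged at least $L/2-3$ times. By symmetry, let it be $u_a$.

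Take the objective

$$
(1-\theta)+2\sum_{i:\,a_i=0}x_i+2\sum_{i:\,a_i=1}(\theta-x_i),
$$

whose constant term is immaterial. On each $\Pi_{ab}$ it equals $1-\theta$. On $\Pi_{a'b}$ with $a'\neq a$ it equals $1+(2\delta-1)\theta$, where $\delta\ge1$ is the Hamming distance between $a$ and $a'$. So $u_a$, with value $0$, is the only local minimizer of $(\mathbf P_c)$. By (2),

$$
\{f_c\le0\}=\Omega(u_a),\qquad\{f_c\le1\}=\bigcup_b\Omega(\Pi_{ab}).
$$

For each path $\Pi_{ab}$ charged to $u_a$, some component of $\Omega(\Pi_{ab})$ misses $\Omega(u_a)$. By (7) it misses every other $\Omega(\Pi_{ab'})$, so it is a component of $\{f_c\le1\}$. It contains a local minimum, whose value is positive. Different paths give different local minima. □

The same gap occurs for programs of rank three. For these, even one dimension less than in [17] can be exponentially costly.

COROLLARY 2. *For every $n\ge3$ there is a linear two-level program of rank at most three, and of size polynomial in $n$, with the following property. For every reformulation of dimension at most three there is an objective under which the program has a single local minimum, while the reformulation has at least $2^{n-1}-3$ nonglobal ones. Under the same objective the reformulation (1), of dimension at most four, has a single local minimum.*

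*Proof.* Apply Theorem 2 with $j=0$ to $(\mathbf E_n)$. As in the proof of Proposition 3, any reformulation of the resulting program projects to a reformulation of $(\mathbf E_n)$ with the same $\Omega$ and the same functions $f_c$. Now use Theorem 5 and Corollary 1. □

## Appendix A

In this appendix we prove Proposition 5. Sequences are indexed by $-\rho\le i\le m$, and $\|\cdot\|$ is the maximum norm. Let $J=\{l:\sigma_l=0\}$ and

$$
P(t)=t^{2(k-|J|)}\prod_{l\in J}(t-l)^2 .
$$

This polynomial is monic of degree $2k$. It vanishes on $J$ and is at least $1$ on $\{1,\dots,m\}\setminus J$. Moreover $|P(i)|\le\nu^{2k}$ for every index $i$.

For $e\in R^m$ define the sequence

$$
(Ge)_i=\sum_{1\le l\le\min\{m,\,i+1\}}\binom{i-l+\rho}{\rho-1}e_l .
$$

Its terms are the coefficients of $(1-t)^{-\rho}\sum_le_lt^{l-1}$. Hence

$$
(Ge)_i=0\ \ (i<0),\qquad\nabla^\rho(Ge)_{l-1}=e_l\ \ (1\le l\le m),\qquad\|Ge\|\le\nu^\rho\|e\| .
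$$

Let $R_e$ be the polynomial of degree less than $|J|$ that agrees with $Ge$ on $J$, with $R_e=0$ if $J=\emptyset$. The nodes are integers and any two indices differ by at most $\nu-1$. So Lagrange's formula gives $|R_e(i)|\le k(\nu-1)^{k-1}\|Ge\|$. Since $1+k(\nu-1)^{k-1}\le\nu^k$, the linear operator $(He)_i=(Ge)_i-R_e(i)$ satisfies

$$
\|He\|\le\nu^{k+\rho}\|e\|=\nu^{3k+1}\|e\| .
$$

Consider the affine map $\Theta$ of $R^m$ given by

$$
\Theta(e)_l=\kappa^{-1}\sigma_l\big(P(l)+(He)_l\big).
$$

On the ball $\|e\|\le\frac12\nu^{-3k-1}$ we have $\|He\|\le\frac12$, and therefore

$$
\|\Theta(e)\|\le\frac{\nu^{2k}+\frac12}{3\nu^{5k+1}}\le\tfrac12\nu^{-3k-1}.
$$

So $\Theta$ maps this ball into itself and has a fixed point $e$ in it. Put $z_i=P(i)+(He)_i$.

Then $|z_i|\le\nu^{2k}+\frac12\le2\nu^{2k}$. Also $z_l=0$ on $J$, and $z_l\ge\frac12$ on $\{1,\dots,m\}\setminus J$. Both $P$ and $R_e$ have degree less than $\rho$, so

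$$
\xi_l=\kappa\,\nabla^\rho z_{l-1}=\kappa e_l=\sigma_lz_l .
$$

Finally, at negative indices $z$ coincides with $P-R_e$, which is monic of degree $2k$. This gives (4). □

## References

1. C. Buchheim and L. T. Duer (2026), Parameterized Complexity of Bilevel Linear Optimization, arXiv:2612.28938.
2. J. Bochnak, M. Coste, and M.-F. Roy (1998), *Real Algebraic Geometry*, Springer, Berlin.
3. A. V. Chernavskii (1985), A Generalization of Keldysh's Construction of a Monotone Map of a Cube onto a Cube of Higher Dimension, *Russian Mathematical Surveys* **40**(4), 165–167.
4. S. Dempe and J. Dutta (2012), Is Bilevel Programming a Special Case of a Mathematical Program with Complementarity Constraints?, *Mathematical Programming* **131**, 37–48.
5. X. Goaoc, P. Paták, Z. Patáková, M. Tancer, and U. Wagner (2017), Bounding Helly Numbers via Betti Numbers, in *A Journey Through Discrete Mathematics*, Springer, pp. 407–447.
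6. P. Hansen, B. Jaumard, and G. Savard (1992), New Branch-and-Bound Rules for Linear Bilevel Programming, *SIAM Journal on Scientific and Statistical Computing* **13**, 1194–1217.
7. M. Joswig and G. M. Ziegler (2000), Neighborly Cubical Polytopes, *Discrete and Computational Geometry* **24**, 325–344.
8. L. Keldysh (1957), Monotone Mapping of a Cube onto a Cube of Higher Dimension, *Matematicheskii Sbornik* **41(83)**, 129–158.
9. S. S. Ketkov and O. A. Prokopyev (2025), On the Complexity of Bilevel Linear and Quadratic Programs in Fixed Dimensions, arXiv:2511.15592.
10. E. Levin, J. Kileel, and N. Boumal (2022), The Effect of Smooth Parametrizations on Nonconvex Optimization Landscapes, arXiv:2207.03512.
11. J. Matoušek (1997), A Helly-Type Theorem for Unions of Convex Sets, *Discrete and Computational Geometry* **18**, 1–12.
12. J. Matoušek (2003), *Using the Borsuk–Ulam Theorem*, Springer, Berlin.
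13. S. Smale (1957), A Vietoris Mapping Theorem for Homotopy, *Proceedings of the American Mathematical Society* **8**, 604–610.
14. R. G. Strongin and Ya. D. Sergeyev (2000), *Global Optimization with Non-Convex Constraints*, Kluwer, Dordrecht.
15. N. Sugishita and M. Carvalho (2025), Complexity of Bilevel Linear and Bilevel Pricing Problems with a Single Upper-Level Variable, arXiv:2510.21126.
16. H. Tuy, A. Migdalas, and P. Värbrand (1993), A Global Optimization Approach for the Linear Two-Level Program, *Journal of Global Optimization* **3**, 1–23.
17. H. Tuy, A. Migdalas, and P. Värbrand (1994), A Quasiconcave Minimization Method for Solving Linear Two-Level Programs, *Journal of Global Optimization* **4**, 243–263.
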